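# Grokking in Linear Classification with Arbitrary Label-Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking in linear logistic classification has been attributed, on the basis of Gaussian data, to the critical point at which the training set becomes separable. We determine when it occurs for arbitrary noise distributions. One input coordinate reveals the label, the other $d$ are independent of it, and gradient flow is run from zero on $N$ samples, with $d=O(N)$. We prove that the delay is controlled by *linear regression on a random half of the samples*. If the accumulated test error of that regression exceeds $V$ with some probability, then with nearly that probability the classifier's test error stays above a small constant for a time polynomial in $V$. If it rarely exceeds $V$ on slightly less than half of the samples, the classifier generalizes by time $\exp(CV^{5/2})$ at every noise strength. Only the exponents in these time bounds can be improved. It follows that, under strong enough noise, the delay diverges at the separability threshold of every distribution. The conjecture that long delays occur only there holds for log-concave data and their bounded-degree polynomial features, and fails for a mixture of two Gaussians of very different scales.

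## 1. Introduction

A model can fit its training set long before it generalizes. This behavior, called grokking, was discovered by Power et al. (2022) in transformers trained on modular arithmetic. It has since been found in models simple enough to analyze, where one can ask which property of the data causes it.

One proposed answer is criticality. Levi et al. (2024) showed that linear regression on Gaussian data groks when the ratio $\lambda=d/N$ of dimension to sample size approaches $1$. Beck et al. (2025) found grokking in logistic classification with strong Gaussian noise near $\lambda=1/2$, where the noise becomes linearly separable. They suggested that the two findings have a common origin, and conjectured that grokking generally occurs near such a threshold. They left correlated, hierarchical and discrete data, as well as nonlinear feature maps, as open problems.

In this work we address these questions in their classification model, allowing the noise to have any distribution. Separability decides whether training eventually reaches the generalizing solution. It does not say how long this takes: rescaling individual samples preserves separability but can change the delay. We identify the quantity that controls the delay.

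Our main results, for $d=O(N)$, are the following.

1. We bound the grokking time from both sides by the accumulated test error of linear regression on about half of the samples (Theorem 3.2). The constants do not depend on the distribution, and no moment or general position assumption is made.
2. We prove critical slowing down for every distribution. At relative distance $\delta\ge N^{-1/2}$ from the separability threshold, and for strong enough noise, reaching a fixed small test error takes time at least $c\delta^{-c}$ with high probability (Theorem 4.1).
3. For data in general position we find the grokking phase, up to its endpoints. It is $\lambda_*/2<\lambda<1/2$, where $\lambda_*$ is the ratio at which regression ceases to be stable. Every $\lambda_*\in(0,1]$ occurs (Corollary 4.2).
4. For uniformly anti-concentrated data we prove the conjectured picture. The delay is bounded for $\lambda<1/2$, while the test accuracy stays at chance for a diverging time when $\lambda\to1/2$ and the noise strength diverges (Theorem 4.3).

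The thresholds $1$ and $1/2$ are thus related by a general principle: *when a linear classifier fits label-independent noise, two samples count as one regression equation*.

Sec. 2 reviews earlier work. Sec. 3 states and proves the main theorem, and Sec. 4 applies it to the critical point. Sec. 5 examines its sharpness, and Sec. 6 concludes. The appendices contain the supporting estimates.

## 2. Related Work

Several models now have rigorous accounts of grokking. Lyu et al. (2024) treat homogeneous networks with large initialization and weight decay, and Xu et al. (2026) treat ridge regression. Gning and Dohmatob (2026) compute plateau lengths near $\lambda=1$ for Gaussian noise and squared loss. Kur et al. (2026) study regularization paths for Gaussian designs. In classification, Vedantam et al. (2026) obtain a delay from support-vector imbalance, and Beck et al. (2026) obtain one from logit regularization. We use zero initialization and no regularization.

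Soudry et al. (2018) and Ji and Telgarsky (2019) describe logistic regression on a fixed dataset at late times. In high dimension, Sur et al. (2019) proved that the estimator for Gaussian data with random labels has bounded norm when $\lambda<1/2$. Chardon et al. (2024) cover regular non-Gaussian designs with sufficiently many samples per dimension. Hsu et al. (2021) prove a different correspondence between classification and regression, for $d\gg N$. We know of no earlier criterion for the delay that holds for arbitrary distributions.

The factor of two goes back to Wendel (1962) and Cover (1965). Our Lemma 3.3 is a convex form of the deletion–contraction argument behind their count. Its close relatives include the equivalence between random orientations and percolation (McDiarmid, 1981; Kozma and Moran, 2013) and the projection identity of Kabluchko (2020). Our contribution is to turn this idea into bounds on the test error at finite times. The use of leverage scores follows Mourtada (2022). The eigenvalue bound in App. C is of the type proved by Yaskov (2016), and uses the small-ball method of Koltchinskii and Mendelson (2015).

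## 3. Grokking with Arbitrary Noise

### 3.1 Model setup and main result

The label $y$ is a uniform sign and the input is $(y,\sigma\xi)\in\mathbb R^{d+1}$. Here $\sigma>0$, and $\xi$ is independent of $y$ with an **arbitrary** law $\nu$ on $\mathbb R^d$. The $N$ training samples are i.i.d.

**Loss and dynamics.** Put $\varepsilon_i=-y_i$ and $x_i=\sigma\varepsilon_i\xi_i$. A bar denotes an average over the training set. A linear classifier with weights $(\beta,S)$ has logistic loss
$$\mathcal L(\beta,S)=\overline{\ell(S\cdot x-\beta)},\qquad \ell(f)=\log(1+e^f).$$
For Gaussian $\nu$ this is the model of Beck et al. (2025), whose bias is $b=-\beta$. Write $z_i=S\cdot x_i$ and $p_i=\ell'(z_i-\beta)\in(0,1)$. We run gradient flow from zero:
$$\dot\beta=\bar p,\qquad \dot S=-\overline{px}.$$
The test error and the grokking time are
$$\mathcal E(t)=\mathbb P_x\big(S(t)\cdot x>\beta(t)\big),\qquad T_a=\inf\{t\ge1:\mathcal E(t)\le a\}.$$
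Both depend on the training set. If $T_a$ is finite the infimum is attained, since $\mathcal E$ is lower semicontinuous. The law of $x$ is symmetric, so $2\mathcal E=\mathbb P_x(|S\cdot x|>\beta)$.

The training set is *separable* if some $u$ has $u\cdot x_i<0$ for all $i$. The following standard facts are proved in App. A.

**Lemma 3.1.** *For $t\ge1$,*
$$\|\overline{px}\|\le1,\qquad 0<\beta\le2\log t+2,\qquad \mathcal L\le\big(1+\tfrac12\log^2t\big)/t.$$
*If the training set is not separable, then $\mathcal E(t)\to0$.*

The training error is at most $\mathcal L/\log2$, so it falls at a rate that does not depend on the data. Grokking therefore means that $T_a$ is large but finite.

**The regression problem.** For a set $A$ of samples and $\rho>0$, define
$$v_A^\rho(x)=x^\top(\Sigma_A+\rho I)^{-1}x,\qquad \Sigma_A=\sum_{i\in A}x_ix_i^\top .$$
Its limit $v_A(x)$ as $\rho\downarrow0$ is the least $\|c\|^2$ with $x=\sum_{i\in A}c_ix_i$, and is infinite if there is no such $c$. It decreases as $A$ grows.

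This is an accumulated test error in teacher–student regression, the model of Levi et al. (2024). If the difference $D$ between student and teacher follows $\dot D=-\Sigma_AD/N$ from $D(0)\sim\mathcal N(0,I/N)$, then
$$v_A^\rho(x)=2\int_0^\infty e^{-2\rho t/N}\,\mathbb E\,(D(t)\cdot x)^2\,dt .$$

Let $A$ contain each of $1,\dots,N-1$ independently with probability $q$, and set
$$v_q=v_A(x_N),\qquad \tilde v_q=v_A^N(x_N).$$
The variable $v_q$ does not depend on $\sigma$, and $\tilde v_q\uparrow v_q$ as $\sigma\to\infty$.

**Theorem 3.2.** *Let $\nu$ be any law, $\sigma>0$, $N\ge2$ and $V\ge1$.*

1. *(Slow regression delays generalization.) For $a\in(0,1)$ and $\Lambda\ge1$ there is $c=c(a,\Lambda)>0$ such that, if $d\le\Lambda N$,*
$$\mathbb P\big(T_c>cV^c\big)\ \ge\ \mathbb P(\tilde v_{1/2}>V)-a-N^{-1/2}.$$
2. *(Fast regression bounds the delay.) There is an absolute $c_0>0$ such that, for $a,\theta\in(0,\frac12)$, the condition $\mathbb P(v_{(1-\theta)/2}>V)\le c_0a^4$ implies*
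$$\mathbb E\,\sup\big\{\mathcal E(t):t\ge\exp\big(C(a,\theta)V^{5/2}\big)\big\}\le a .$$

Call a training sample *memorized at depth $R$* if $z_i\le-R$, that is, if the noise adds at least $R$ to its margin. Let $M_R(t)$ be the fraction of such samples. The proof has three steps:

- One-sided constraints with random signs act like two-sided constraints on a random half of the samples (Lemma 3.3).
- Slow regression therefore forces deep memorization, and fast regression limits it (Props. 3.4 and 3.5).
- Under the hypotheses of the theorem, large logits on training samples and on test samples occur together (Lemma 3.7).

Below, $C$ without arguments is an absolute constant that may change between lines. We will also use the Sherman–Morrison identity
$$\sum_{i\in A}\frac{v^\rho_{A\setminus i}(x_i)}{1+v^\rho_{A\setminus i}(x_i)}=d-\rho\operatorname{tr}(\Sigma_A+\rho I)^{-1}.\tag{1}$$
As $\rho\downarrow0$, its right side tends to $\operatorname{rank}\Sigma_A$.

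### 3.2 Random signs select a random half

**Lemma 3.3.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and bounded below, and let $h_1,\dots,h_n$ be affine. Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. For uniform signs $\varepsilon$ and a uniform subset $A\subset\{1,\dots,n\}$, the infima of*
$$\Phi+\sum_{i=1}^n\varphi\big((\varepsilon_ih_i)_+\big)\qquad\text{and}\qquad\Phi+\sum_{i\in A}\varphi(|h_i|)$$
*have the same law. If $\Phi$ is strongly convex, the pairs (minimizer, minimum) have the same law.*

*Proof.* Suppose first that $\Phi$ is strongly convex and $n=1$. Let $u_0$ minimize $\Phi$. By symmetry assume $h(u_0)\ge0$. Then $u_0$ also minimizes $\Phi+\varphi((-h)_+)$, with the same value.

Let $u_1$ minimize $\Phi+\varphi(h_+)$. If $h(u_1)<0$, then $u_1$ is a local minimizer of $\Phi$, so $u_1=u_0$, a contradiction. Thus $h(u_1)\ge0$, and $u_1$ also minimizes $\Phi+\varphi(|h|)$, with the same value.

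For general $n$, replace one term at a time, conditioning on the others and absorbing them into $\Phi$. For general $\Phi$, add $\eta\|u\|^2$ and let $\eta\downarrow0$. ∎

The logistic loss is not of this form. We apply the lemma to two auxiliary problems on the same data, whose solutions constrain the logistic dynamics.

### 3.3 Regression on half of the samples decides whether the model memorizes

**Proposition 3.4.** *Let $T\ge1$ and $R>0$, and let $\tau\in[1,T]$ be any time determined by the training set. Then*
$$\mathbb E\min\big(2M_R(\tau),1\big)\ge\mathbb P(\tilde v_{1/2}>V)-16\,Te^{R/2}V^{-1/4}-N^{-1/2}.$$

*Proof.* Draw standard Gaussians $g_0\in\mathbb R^d$ and $g_1,\dots,g_N\in\mathbb R$, independent of each other and of the data. Let $u$ be the minimizer, and $Q$ the minimum, of
$$\|\sqrt Nu-g_0\|^2+\sum_i(r_i)_+^2,\qquad r_i=\varepsilon_i(\sigma\xi_i\cdot u-g_i).$$
For $L>0$, let $Y$ be the fraction of indices with $|r_i|\ge L$.

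*Many residuals are large.* Condition on $\xi$ and $g$. By Lemma 3.3, $(Q,Y)$ has the same law as in the least squares problem with equations $\sqrt Nu=g_0$ and $\sigma\xi_i\cdot u=g_i$ for $i$ in a uniform subset $A$.

That problem has $d+|A|$ equations, rank $d$ and a standard Gaussian right side, so $\mathbb EQ=N/2$. Given $\xi$ and $A$, its solution is $\mathcal N(0,(\Sigma_A+NI)^{-1})$. The residual at $i\notin A$ is therefore centered Gaussian with variance $1+v_A^N(x_i)$. If this variance exceeds $V$, the residual is smaller than $L$ in absolute value with probability at most $L/\sqrt V$. Counting only $i\notin A$, and using $\mathbb E(1-2|A|/N)_+\le N^{-1/2}$, gives
$$\mathbb E\min(2Y,1)\ge\mathbb P(\tilde v_{1/2}>V)-L/\sqrt V-N^{-1/2}.\tag{2}$$

*Large residuals have small $p_i$.* Return to the one-sided problem and evaluate $p$ at time $\tau$. We have
$$\sum_ip_ir_i=\sqrt N\,\overline{px}\cdot(\sqrt Nu-g_0)+\sqrt N\,\overline{px}\cdot g_0-\sum_ip_i\varepsilon_ig_i .$$
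The last two terms have mean zero, because $g$ is independent of the training set. Since $p_i\le1$ and $\|\overline{px}\|\le1$,
$$\mathbb E\sum_ip_i(-r_i)_+\le\mathbb E\Big[\sum_i(r_i)_++\sqrt N\|\sqrt Nu-g_0\|\Big]\le\mathbb E\sqrt{2NQ}\le N .\tag{3}$$

Set $\kappa=\frac12e^{-R}(eT)^{-2}$. We have $\ell'(f)\ge\frac12e^{\min(f,0)}$ and $\beta\le2\log T+2$, so $p_i\le\kappa$ implies $z_i\le-R$. An index counted by $Y$ but not by $M_R$ thus has either $r_i\ge L$, or both $r_i\le-L$ and $p_i>\kappa$. By (3) and Markov's inequality,
$$\mathbb E\big(Y-M_R(\tau)\big)_+\le\frac2{\kappa L}.$$
Combine this with (2) and take $L=2V^{1/4}\kappa^{-1/2}$. The two terms involving $L$ sum to $4\kappa^{-1/2}V^{-1/4}\le16\,Te^{R/2}V^{-1/4}$. ∎

In the other direction, fast regression means that no direction can help many samples without hurting others by a comparable amount.

**Proposition 3.5.** *Let $\theta,\eta\in(0,\frac12)$ and $K=1+\sqrt V(\theta\eta)^{-5}$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\mathbb P(v_{(1-\theta)/2}>V)+C\eta$ such that*
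$$\overline{\mathbf 1\{u\cdot x\le-R\}}\le\Delta+\frac KR\,\overline{(u\cdot x)_+}\qquad\text{for all }u\in\mathbb R^d,\ R>0.\tag{4}$$

The proof uses a complexity bound, proved in App. B. For $\omega\in(0,\frac12)$, let $\mathcal W_\omega\subset\mathbb R^n$ consist of all sums $w'+w''$ in which $\|w'\|\le\omega^2\sqrt N$ and $w''$ has at most $\omega^3N$ nonzero entries. Those entries may be arbitrarily large, which is why we need no moment assumption.

**Lemma 3.6.** *Let $n\le N/\omega^2$ and $m\le N$, and let $c_1,\dots,c_m\in\mathbb R^n$ have norm at most $1$. Let $\psi:\mathbb R\to[-1,1]$ be monotone and $1$-Lipschitz, with $\psi(0)=0$. Then*
$$\mathbb E_\varepsilon\sup_{w\in\mathcal W_\omega}\sum_j\varepsilon_j\psi(c_j\cdot w)\le C\omega N .$$

*Proof of Proposition 3.5.* Put $\omega=\theta\eta$, $K_0=K-1$, and
$$\Delta=\sup_u\ \overline{\min(-u\cdot x,1)-K_0(u\cdot x)_+}\ \ge0 .$$
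Applying this definition to $u/R$ gives (4), because $\mathbf 1\{z\le-1\}\le\min(-z,1)+z_+$.

Let $J$ contain each index independently with probability $\theta$. Apply Jensen's inequality to $J$, and then Lemma 3.3 to the signs outside $J$:
$$\begin{aligned}N\,\mathbb E\Delta&\le\mathbb E\sup_u\Big[\frac1\theta\sum_{j\in J}\min(-u\cdot x_j,1)-K_0\sum_{i\notin J}(u\cdot x_i)_+\Big]\\&=\mathbb E\sup_u\Big[\frac1\theta\sum_{j\in J}\min(-u\cdot x_j,1)-K_0\sum_{i\in A}|u\cdot x_i|\Big].\end{aligned}$$
Here $A$ is a uniform subset of the complement of $J$. Given $j\in J$, it contains each other index independently with probability $(1-\theta)/2$. The indices $j\in J$ with $v_A(x_j)>V$ therefore contribute at most $N\,\mathbb P(v_{(1-\theta)/2}>V)$.

For the other $j\in J$, write $u\cdot x_j=\varepsilon_j\,c_j\cdot w$, where $w=\sqrt V(\sigma\xi_i\cdot u)_{i\in A}$. The vector $c_j$ has norm at most $1$ and does not depend on the signs.

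Comparison with $u=0$ lets us restrict the supremum to $\|w\|_1\le\sqrt VN/(\theta K_0)$. After deleting the $\lfloor\omega^3N\rfloor$ largest entries of such a $w$, the squared norm of the remainder is at most
$$\frac{\|w\|_1^2}{\omega^3N}\le\frac{\omega^7N}{\theta^2}\le\omega^4N .$$
Thus $w\in\mathcal W_\omega$. Finally, $\min(-\varepsilon s,1)\le-\varepsilon\psi(s)$ when $\psi$ clips to $[-1,1]$. By Lemma 3.6 these indices contribute at most $C\omega N/\theta=C\eta N$. ∎

### 3.4 Putting it together: why does memorization delay generalization?

We need two more lemmas. The first transfers large logits between a sample and the population (App. B). The second describes the flow under (4) (App. A).

**Lemma 3.7.** *Let $\omega\in(0,\frac12)$. Let $G$ and $H$ be independent samples of $x$, of sizes $1\le n\le N/\omega^2$ and $N/3\le m\le N$. Suppose that $\mathbb P(v_G(x)>V)\le\omega$ for a fresh $x$. Let $\mathcal U$ be the set of $u$ such that $|u\cdot x'|>1$ for at most $\omega^3N$ points $x'$ of $G$, and put $R_0=1+\omega^{-2}\sqrt{Vn/N}$. There is $\Delta'\ge0$ with $\mathbb E\Delta'\le C\omega$ such that, for all $u\in\mathcal U$,*
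$$\mathbb P_H(u\cdot x\le-R_0)\le\mathbb P_x(u\cdot x<-1)+\Delta',$$
$$\mathbb P_x(u\cdot x\le-R_0)\le\mathbb P_H(u\cdot x<-1)+\Delta'.$$
*Here $\mathbb P_H$ is the empirical distribution of $H$.*

**Lemma 3.8.** *If (4) holds with $\Delta\le\frac14$ and $K\ge1$, then for $\log t\ge8000K^3$,*
$$\overline{z_+}\le7\sqrt{K\log t},\qquad\beta\ge\tfrac12\log t .$$

**Proof of Theorem 3.2.1 (slow regression).** Fix $\omega\le1/(3\Lambda)$ and $c\le\omega^6$, to be chosen below. We may assume $T:=cV^c\ge1$. Put
$$\Omega=\{T_c\le T\},\quad\tau=\min(T_c,T),\quad B=2\log T+2,\quad u=\mathbf 1_\Omega\,S(\tau)/B .$$
Since $\beta(\tau)\le B$, we have $\mathbb P_x(|u\cdot x|>1)\le2c$.

Let $H$ be the training set, and let $G$ be an independent sample of size $n=\lfloor N/\omega^2\rfloor$. By (1) and exchangeability,
$$\mathbb P(v_G(x)>1)\le\frac{2d}{n+1}\le\omega .$$
Lemma 3.7 thus applies with $1$ in place of $V$, and $R_0\le2\omega^{-3}$. As $u$ is independent of $G$, Markov's inequality gives $\mathbb P(u\notin\mathcal U)\le2cn/(\omega^3N)\le2\omega$. Hence $\mathbb E[M_R(\tau)\mathbf 1_\Omega]\le C\omega$ for $R=2B\omega^{-3}$. By Proposition 3.4,
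$$\begin{aligned}\mathbb P(\Omega^c)&\ge\mathbb E\min(2M_R(\tau),1)-C\omega\\&\ge\mathbb P(\tilde v_{1/2}>V)-N^{-1/2}-C\omega-16\,T(eT)^{2/\omega^3}V^{-1/4}.\end{aligned}$$
Choose $\omega$ with $C\omega\le a/2$. Then choose $c$ so small that the last term is at most $a/2$ for all $V\ge1$. ∎

**Proof of Theorem 3.2.2 (fast regression).** Let $\omega=c_0^{1/4}a$, and apply Proposition 3.5 with $\eta=\omega^4$. Then $\mathbb E\Delta\le C\omega^4$, so $\Delta\le\omega^3/2$ with probability at least $1-C\omega$. We work on this event.

For $\log t\ge8000K^3$, put $R_t=28\,\omega^{-3}K^{3/2}\sqrt{\log t}$. By (4), Lemma 3.8 and Markov's inequality, the fraction of samples with $|z_i|\ge R_t$ is at most
$$\Delta+(K+1)\,\overline{z_+}/R_t\le\omega^3 .$$

Let $G$ be the first $\lceil N/2\rceil$ training samples and $H$ the rest. The set defining $v_{(1-\theta)/2}$ has at most $|G|$ elements with probability at least $\frac12$. By monotonicity, $\mathbb P(v_G(x)>V)\le2\omega^4\le\omega$. Lemma 3.7 applies to $u=S(t)/R_t$, simultaneously for all these $t$, and gives
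$$\mathbb P_x\big(S(t)\cdot x\le-2\omega^{-2}\sqrt V R_t\big)\le3\omega^3+\Delta'.$$

Once $\log t\ge C\omega^{-10}K^3V$, we have $2\omega^{-2}\sqrt VR_t\le\frac12\log t\le\beta$. By symmetry of $x$, it follows that $\mathcal E(t)\le3\omega^3+\Delta'$. This threshold on $\log t$ is at most $C(a,\theta)V^{5/2}$. The expected supremum is thus at most $C\omega$, which is at most $a$ for small $c_0$. ∎

The mechanism can now be read from the proofs. By time $1$ the gradient in $S$ is small. If regression on half of the samples is slow, this is possible only when many samples are deeply memorized. The same weights then produce large logits on test points, and the signal weight $\beta$, which grows at most logarithmically, needs a long time to overtake them.

## 4. Consequences for the Critical Point

**Criticality always produces a delay.** For any $\nu$, let $N_c$ be the largest sample size that is separable with probability at least $\frac12$. We say that $\nu$ is in *general position* if it gives no mass to any hyperplane through the origin. In that case Wendel's theorem says that $N$ samples are separable with probability $\mathbb P(\mathrm{Bin}(N-1,\frac12)<d)$, so $N_c=2d$.

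**Theorem 4.1.** *For $a\in(0,1)$ and $\Lambda\ge1$ there is $c>0$ with the following property. Let $\nu$ be any law, let $d\le\Lambda N$, and put $\delta=(N-N_c)_+/N+N^{-1/2}$. For all sufficiently large $\sigma$, depending on $\nu$ and $N$,*
$$\mathbb P\big(T_c>c\,\delta^{-c}\big)\ge1-a .$$

For $N>N_c$, Lemma 3.1 shows that $T_c$ is finite with probability greater than $\frac12$. In general position this probability tends to $1$ when $(N-2d)/\sqrt d\to\infty$.

*Proof.* Let $A$ be a uniform subset of the samples, and put $n=\min(N,N_c)$. Let $Z$ be the nullity (size minus rank) of $A\cap\{1,\dots,n\}$.

Pajor's lemma (1985) says that a family of sign patterns shatters at least as many sets as it has members. Apply it to the patterns $\varepsilon$ that make the first $n$ samples separable. Every shattered set is linearly independent, so $\mathbb P(Z=0)\ge\frac12$.

Changing one sample, together with its membership in $A$, changes $Z$ by at most $1$. Thus $\operatorname{Var}Z\le N/4$, and Chebyshev's inequality gives $\mathbb EZ\le\sqrt{N/2}$. Each further sample raises the nullity by at most $1$. By (1),
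$$\frac N2\,\mathbb E\frac1{1+v_{1/2}}=\mathbb E\big[|A|-\operatorname{rank}\Sigma_A\big]\le\delta N .$$
For $\delta\le1$ and $V=\delta^{-1/2}$, this gives $\mathbb P(v_{1/2}\le V)\le4\sqrt\delta$. Hence $\mathbb P(\tilde v_{1/2}\le V)\le5\sqrt\delta$ for large $\sigma$.

If $6\sqrt\delta\le a/2$, Theorem 3.2.1 with $a/2$ proves the claim, after halving $c$. Otherwise $\delta$ is bounded below, and the claim is trivial once $c$ is so small that $c\delta^{-c}<1$. ∎

**The grokking phase.** Consider a sequence of laws $\nu_d$ on $\mathbb R^d$. Call regression *stable at $\lambda$* if $v_G(x)$ is bounded in probability as $d\to\infty$, for a sample $G$ of size $\lceil d/\lambda\rceil$ and a fresh $x$. Let $\lambda_*$ be the supremum of such $\lambda$, or $0$ if there is none. In general position, $\lambda_*\le1$.

**Corollary 4.2.** *Let the $\nu_d$ be in general position, and let $d/N\to\lambda>0$.*

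1. *If $\lambda<\lambda_*/2$, the delay is bounded uniformly in the noise strength:*
$$\lim_{T\to\infty}\limsup_{d\to\infty}\ \sup_\sigma\ \mathbb E\sup_{t\ge T}\mathcal E(t)=0 .$$
2. *If $\lambda_*/2<\lambda<\frac12$, the model groks: there is $c>0$ such that, for every $T$,*
$$\limsup_{d\to\infty}\ \liminf_{\sigma\to\infty}\ \mathbb P(T<T_c<\infty)\ge c .$$

*Proof.* In the first case choose $\lambda'\in(2\lambda,\lambda_*)$, and $\theta\in(0,\frac12)$ with $(1-\theta)\lambda'>2\lambda$. With probability tending to $1$, the set defining $v_{(1-\theta)/2}$ has at least $\lceil d/\lambda'\rceil$ elements. So $v_{(1-\theta)/2}$ is bounded in probability, and Theorem 3.2.2 applies for every $a$.

In the second case choose $\lambda'\in(\lambda_*,2\lambda)$. The reverse comparison gives $a>0$ such that $\limsup_d\mathbb P(v_{1/2}>V)\ge2a$ for every $V$. Apply Theorem 3.2.1 and let $\sigma\to\infty$. By Wendel's theorem and Lemma 3.1, $T_c<\infty$ with probability tending to $1$. ∎

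For $\lambda>\frac12$ the data are separable with high probability, which is the overfitting phase of Beck et al. (2025).

**Grokking far from the critical point.** Fix $q\in(0,1)$ and let $\xi=rg$, with $g\sim\mathcal N(0,I_d)$. Independently of $g$, the scale $r$ equals $d$ with probability $q$ and $1$ otherwise. We claim that $\lambda_*=q$.

If $\lambda<q$, the sample contains $m\approx qd/\lambda>d$ large points. These alone bound $v_G(x)$ by a variable of mean $d/(m-d-1)=O(1)$.

If $\lambda>q$, take a large test point, and let $u$ be its projection onto the orthogonal complement of the large training points. This complement has dimension of order $d$. With high probability, $v_G(x)\ge(x\cdot u)^2/u^\top\Sigma_Gu$ is then at least of order $d^2$.

For $q=0.1$, the model therefore groks throughout $0.05<\lambda<0.5$. Its separability probabilities are exactly those of Gaussian data.

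**When grokking is confined to the critical point.** Call the laws $\nu_d$ *uniformly anti-concentrated* if they have finite second moments and
$$\mathbb P\big(|u\cdot\xi|\le s\|u\cdot\xi\|_{L^2}\big)\le\phi(s)\qquad\text{for all }d,\ u\ne0,\ s>0,\tag{5}$$
where $\phi(s)\to0$ as $s\to0$. Such laws are in general position.

Carbery and Wright (2001) proved that $\mathbb P(|f|\le s\|f\|_{L^2})\le Cks^{1/k}$ for every nonzero polynomial $f$ of degree at most $k$ in a vector with a log-concave density. Hence (5) holds for any linearly independent polynomial features of bounded degree of such a vector, with arbitrary correlations.

**Theorem 4.3.** *Let the $\nu_d$ be uniformly anti-concentrated, and scaled so that $\mathbb E\xi\xi^\top\succeq I$.*

1. *We have $\lambda_*=1$. Thus Corollary 4.2.1 holds for every $\lambda\in(0,\frac12)$.*
2. *If $d\to\infty$ with $d/N\to\frac12$ and $\sigma\to\infty$, at any rates, then $\inf_{1\le t\le T}\mathcal E(t)\to\frac12$ in probability for every fixed $T\ge1$. If also $(N-2d)/\sqrt d\to\infty$, then $\lim_{t\to\infty}\mathcal E(t)=0$ with probability tending to $1$.*

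The proof is in App. C.

## 5. Sharpness and Extensions

Theorem 3.2 has a polynomial lower bound and a stretched exponential upper bound. Both forms are needed.

**The delay can be polynomial.** Let $\xi$ be a uniform standard basis vector, with $N=d$ and $\sigma^2=2VN$. A basis vector missing from $A$ has $v_A^N=2V$, so $\mathbb P(\tilde v_{1/2}>V)\ge\frac12$.

With probability tending to $1$ as $d\to\infty$, at least $d/10$ basis vectors occur with both signs. Each supplies a sample with $z_i\ge0$, so $\dot\beta\ge e^{-\beta}/20$. It follows that $e^\beta\ge t/20$ and $\int_0^te^{-\beta}\le20\beta$.

If the $k$th basis vector occurs $n_k$ times, its logit $\zeta=\sigma S_k$ satisfies $\frac{d}{dt}|\zeta|\le2Vn_ke^{-|\zeta|-\beta}$. Hence $e^{|\zeta|}\le1+40Vn_k\beta$. All but a fraction $a$ of the coordinates have $n_k\le1/a$. For $V$ large in terms of $a$, these satisfy $|\zeta|<\beta$ at $t=V^2$. Thus $T_a\le V^2$.

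**The delay can be a stretched exponential.** Let $d=1$ and let $N$ be odd. Let $\xi=\sqrt V$ with probability $1/N$, and $\xi=1$ otherwise. Then $v_A(x)\le V$ unless $A$ is empty, which has probability at most $(3/4)^{N-1}$ in Theorem 3.2.2. Its hypothesis therefore holds with $a=1/(9N)$, for a large fixed $N$.

With probability at least $\frac14$, all training samples have $\xi_i=1$. The counts of the two signs differ by a factor of at least $1+2/N$, and $\log\ell'$ is $1$-Lipschitz. At any fixed $t\ge1$, the bound $|\overline{px}|\le1$ then forces $|\sigma S|\ge1/(3N)$ for large $\sigma$. So $\mathbb E\,\mathcal E(t)\ge1/(8N)>a$ whenever $2\log t+2<\sqrt V/(3N)$.

**The dimension bound is needed.** For basis vectors with $d\gg N$, the test error is always at most $N/d$, although $\tilde v_{1/2}$ can be arbitrarily large.

**Other optimizers.** The proof of Theorem 3.2.1 uses the flow only through $\|\nabla_S\mathcal L\|\le1$ and $0\le\beta\le2\log T+2$, where $T=cV^c$. Any algorithm whose output satisfies these two conditions has test error above $c$, with the same probability bound.

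## 6. Discussion, conclusions and limitations

In this model, separability decides whether training reaches the generalizing solution, and the stability of regression on half of the samples decides whether it does so promptly. Regression on half of the samples is always unstable at the separability threshold. This explains why criticality produces a delay for every noise distribution with $d=O(N)$. For anti-concentrated data, regression is stable throughout the inseparable phase, and grokking is confined to the critical point. For data with widely separated scales, it can be unstable over an interval, and grokking then occupies a whole phase.

**Limitations:** The signal coordinate is noiseless, the labels are balanced, and the other features are fixed and independent of the label. Learned features are not covered. For a general distribution, our lower bound keeps the test error above a small constant; we prove a plateau at chance only under (5).

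We have not determined the optimal exponents. In particular, the polynomial example in Sec. 5 has finite $\sigma$. We do not know whether the power law in Theorem 4.1 can always be improved to a stretched exponential as $\sigma\to\infty$.

# Appendix

## A. Bounds on the gradient flow

**Proof of Lemma 3.1.** By convexity, $\|\nabla\mathcal L\|$ does not increase along the flow. Its square integrates to at most $\mathcal L(0)=\log2$, which gives the first bound.

Write $w=(\beta,S)$. For any $w^*$, convexity gives $\frac d{dt}\|w-w^*\|^2\le2\mathcal L(w^*)-2\mathcal L(w)$. Fix $t\ge1$, put $s=\log t$, and take $w^*=(s,0)$, so that $\mathcal L(w^*)\le1/t$. As $\mathcal L$ decreases, for $0\le t_0\le t$,
$$\|w(t)-w^*\|^2+2(t-t_0)\mathcal L(w(t))\le\|w(t_0)-w^*\|^2+2.\tag{6}$$
Taking $t_0=0$ bounds $\beta$ and $\mathcal L$ as claimed.

Next, $\frac12\frac d{dt}\|S\|^2=-\overline{pz}$, and
$$-\overline{pz}\le\min\Big(e^{-\beta}-\mathcal L,\ \ \bar p\log\frac{e^{-\beta}}{\bar p}\Big).\tag{7}$$
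The first bound follows from convexity in $S$ and $\ell(-\beta)\le e^{-\beta}$. The second follows from $p_i\le e^{z_i-\beta}$ and Jensen's inequality.

If the data are not separable, some $z_i$ is nonnegative at each time, so $\dot\beta=\bar p\ge e^{-\beta}/(2N)$. Hence $\beta\to\infty$, and (7) gives $\|S\|^2\le2\beta\log(2N)$. Thus $S/\beta\to0$ and $\mathcal E\to0$. ∎

**Proof of Lemma 3.8.** Let $r=\max(0,\beta+\log\mathcal L)$, so that $0\le r\le\beta$. For $h\ge0$ we have $\ell(f+h)\le e^h\ell(f)$. Therefore
$$\overline{z_+}\le r+\overline{\ell(z-r)}\le r+e^{\beta-r}\mathcal L\le r+1 .$$
By (4), at least half of the samples have $z_i>-4K(r+1)$. At all times, then,
$$\bar p\ge\tfrac14e^{-\beta-4K(r+1)}\ge e^{-\beta-6K(r+1)}.\tag{8}$$

When $r>0$, the first bound in (7) shows that $\|S\|$ does not increase. When $r=0$, the second bound and (8) give $\frac d{dt}\|S\|^2\le12K\dot\beta$. So $\|S\|^2\le12K\beta$ always.

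Let $s=\log t\ge8000K^3$. If $\beta(t)>s$, apply (6) at the time $t_0$ with $\beta(t_0)=s$, which gives $(\beta(t)-s)^2\le12Ks+2$. In all cases $\beta(t)\le s+4\sqrt{Ks}$.

Lemma 3.1 gives $\mathcal L\le e^{2\sqrt s-s}$, so $r+1\le7\sqrt{Ks}$. This proves the first claim. Since $\bar p\le\mathcal L$, (8) gives
$$\beta\ge s-2\sqrt s-42K^{3/2}\sqrt s\ge s/2.\qquad∎$$

## B. Transferring large logits

We use symmetrization, contraction, Sudakov's inequality and the Efron–Stein inequality in their standard forms (Boucheron et al., 2013).

**Proof of Lemma 3.6.** Add zero vectors so that $m=N$, and measure distances in $\mathbb R^N$ by $\|\cdot\|/\sqrt N$. For standard Gaussians $g_j$,
$$\mathbb E\sup_{\|w'\|\le\omega^2\sqrt N}\frac1{\sqrt N}\sum_jg_j\,c_j\cdot w'\le\omega^2\sqrt N .$$
By Sudakov's inequality, the vectors $(c_j\cdot w')_j$ have an $\omega$-net of size at most $\exp(C\omega^2N)$.

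Let $k=\lfloor\omega^3N\rfloor$. If $k=0$ there is no sparse part. Otherwise fix a net point $h$ and a support of size at most $k$ for $w''$. There are at most $(C/\omega^5)^k$ supports.

The functions $j\mapsto\psi(h_j+c_j\cdot w'')$ are obtained by applying a monotone map to an affine space of dimension at most $k$. They form a VC-subgraph class of index at most $k+2$, bounded by $1$. Such a class has an $\omega$-net of size $(C/\omega)^{Ck}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

As $\psi$ is $1$-Lipschitz, the whole class has a $2\omega$-net in $[-1,1]^N$ whose size has logarithm at most
$$C\omega^2N+C\omega^3N\log(1/\omega)\le C\omega^2N .$$
The maximal inequality for finitely many Rademacher sums bounds the expectation by $2\omega N+\sqrt{2N\cdot C\omega^2N}$. ∎

**Proof of Lemma 3.7.** Condition on $G=(x'_1,\dots,x'_n)$ and put $r=R_0-1$. If $v_G(x)\le V$, let $c(x)$ be the vector of least norm with $x=\sqrt V\sum_jc_j(x)x_j'$. Otherwise let $c(x)=0$. In both cases $\|c(x)\|\le1$.

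For $u\in\mathcal U$, put $w=\sqrt V(u\cdot x_j')_j/r$. After removing at most $\omega^3N$ entries, its norm is at most $\sqrt{Vn}/r=\omega^2\sqrt N$. So $w\in\mathcal W_\omega$. With $\psi(s)=\min(1,(-s-1/r)_+)$,
$$\mathbf 1\{u\cdot x\le-R_0\}-\mathbf 1\{v_G(x)>V\}\ \le\ \psi(c(x)\cdot w)\ \le\ \mathbf 1\{u\cdot x<-1\}.$$
Both conclusions therefore hold with
$$\Delta'=(\mathbb P_H+\mathbb P_x)(v_G(x)>V)+\sup_{w\in\mathcal W_\omega}\big|(\mathbb E_H-\mathbb E_x)\,\psi(c(x)\cdot w)\big| .$$
The first term has mean at most $2\omega$. The second is at most the sum of the two one-sided suprema, which are nonnegative because $0\in\mathcal W_\omega$. By symmetrization and Lemma 3.6, each has mean at most $C\omega N/m\le3C\omega$. ∎

## C. Anti-concentrated data

We prove Theorem 4.3. Whitening $\xi$ preserves (5) and $v_A$. It can only decrease $v_A^N$, because $\mathbb E\xi\xi^\top\succeq I$. When estimating these quantities we may therefore assume $\mathbb E\xi\xi^\top=I$.

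We use two facts. First, for fixed $M\succ0$,
$$\mathbb P\big(\xi^\top M\xi\le\tfrac12s^2\operatorname{tr}M\big)\le2\phi(s).\tag{9}$$
On this event, the eigendirections $u$ with $|u\cdot\xi|\le s$ carry at least half of the trace, so (9) follows from (5) and Markov's inequality.

Second, let $M=(\sum_i\xi_i\xi_i^\top+\rho I)^{-1}$, with $O(d)$ independent summands and $\rho$ of order $d$. Changing or removing one summand changes $\operatorname{tr}M$ by at most $1/\rho$. By Efron–Stein, $\operatorname{tr}M-\mathbb E\operatorname{tr}M\to0$ in probability.

**Part 1.** Fix $\theta>0$ and a small $\eta>0$. Form $M$ from $\lceil(1+\theta)d\rceil$ samples, with $\rho=\eta d$. By (1), a fresh $\xi$ satisfies
$$\mathbb E\frac{\xi^\top M\xi}{1+\xi^\top M\xi}\le\frac1{1+\theta}.$$
Choose $s$ with $1-2\phi(s)>1/(1+\theta/2)$. The two facts then show that $\operatorname{tr}M\le\Gamma$ with probability tending to $1$, where $\Gamma$ depends on $\theta$ and $\phi$ but not on $\eta$.

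On this event, the eigenvectors of $\sum_i\xi_i\xi_i^\top$ with eigenvalue at most $\eta d$ span a space $F$ of dimension at most $2\eta\Gamma d$. A unit vector $u$ at distance more than $\sqrt\eta$ from $F$ has $\sum_i(u\cdot\xi_i)^2\ge\eta^2d$.

For the remaining unit vectors, take $m=\lceil\theta d\rceil$ further samples $\xi'_j$. Symmetrization and contraction give
$$\mathbb E\sup_u\Big(\mathbb E|u\cdot\xi|-\frac1m\sum_j|u\cdot\xi_j'|\Big)_+\le\frac{2(\sqrt{\dim F}+\sqrt{\eta d})}{\sqrt m}=O(\sqrt\eta).$$
By (5), $\mathbb E|u\cdot\xi|\ge c_\phi>0$. So with probability $1-O(\sqrt\eta)$, all these vectors satisfy $\sum_j(u\cdot\xi_j')^2\ge mc_\phi^2/4$.

With probability $1-O(\sqrt\eta)-o(1)$, the combined sample thus has least eigenvalue at least $d\min(\eta^2,\theta c_\phi^2/4)$. Since $\mathbb E\|\xi\|^2=d$ and $\eta$ is arbitrary, $v_G(x)$ is bounded in probability. Since $\theta$ is arbitrary, $\lambda_*=1$.

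**Part 2.** We first show that $\tilde v_{1/2}\to\infty$ in probability. It increases with $\sigma$, so we may bound it below using a fixed $\sigma_0>2$. At that noise level it equals $\xi_N^\top M\xi_N$, where $M$ is formed from the random half with $\rho=N/\sigma_0^2$.

Put $\gamma=\mathbb E\operatorname{tr}M$. By Jensen's inequality and (1),
$$\frac1{1+\gamma}\le\mathbb E\frac1{1+\xi_N^\top M\xi_N}\le1-\frac{2d}N+\frac{2\gamma}{\sigma_0^2}.$$
Hence $\gamma\ge\sigma_0/2$ for large $d$. The two facts prove the claim, on letting $\sigma_0\to\infty$ and then $s\to0$.

Now return to the original law. Fix $a<\frac12$ and let $\tau=\min(T_a,T)$. For every fixed $R$, Proposition 3.4 shows that $M_R(\tau)\ge\frac14$ with probability tending to $1$.

Let $W=\sup\{\overline{|u\cdot x|}:\|u\cdot x\|_{L^2}\le1\}$. Symmetrization and contraction give $\mathbb EW\le1+2\sqrt{d/N}$. Since
$$\|S(\tau)\cdot x\|_{L^2}\ge RM_R(\tau)/W,$$
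this norm tends to infinity in probability. Meanwhile $\beta(\tau)\le2\log T+2$. By (5),
$$1-2\mathcal E(\tau)=\mathbb P_x\big(|S(\tau)\cdot x|\le\beta(\tau)\big)\to0$$
in probability. Thus $\mathbb P(T_a\le T)\to0$ for every $a<\frac12$, which is the first assertion. The second follows from Wendel's theorem and Lemma 3.1. ∎
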